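\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,mathtools,cite}

\newcommand{\R}{\mathbb{R}}
\newcommand{\mc}[1]{\mathcal{#1}}
\newcommand{\bs}[1]{\boldsymbol{#1}}
\newcommand{\col}{\mathrm{col}}
\newcommand{\sat}{\mathrm{sat}}
\newcommand{\fin}{\hfill$\square$}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{standing}{Standing Assumption}

\begin{document}
\title{Iteration lower bounds for local Stackelberg equilibrium seeking via inner convex approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We count the iterations needed to reach a local Stackelberg equilibrium when the complementarity conditions of each follower are relaxed by a tolerance $\theta$ and the leader descends through convex subsets of the relaxed feasible set. We consider strongly monotone linear-quadratic aggregative games with $d$ bounded leader variables, $N\geq d$ followers, $m$ coupling constraints, unique and bounded shadow prices, and bounded price sensitivities. For fixed $d,m$ and small $\theta$, the best such method needs $\Theta(\theta^{-d/2}\min\{N^{d/2},\theta^{-m/2}\})$ iterations in the worst case. This holds for every $N$ if $d$ divides $m$, and for $N$ outside an explicit window otherwise. Thus, in a large population, each coupling constraint costs as much as an additional leader variable. The hard games have identity Hessians, a convex leader cost and a single local equilibrium. Finally, we show that pooling the tolerances lowers the worst-case count to $\Theta(\theta^{-d/2})$, independently of $N$ and $m$.
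\end{abstract}

\section{Introduction}
Single-leader, multi-follower games describe an operator who sets a few prices for a large population that competes for shared resources, as in demand response or in the charging of electric vehicles. Since the population is large, a central requirement for an equilibrium seeking algorithm is that it scale well with the number of followers.

Writing the equilibrium of the followers through its KKT conditions yields a mathematical program with complementarity constraints (MPCC) \cite{luo}. Fabiani, Tajeddini, Kebriaei and Grammatico \cite{fabiani} relax these constraints as in \cite{scholtes}, with one tolerance for each follower and one for the coupling constraints. They then apply sequential convex approximation (SCA), which replaces the feasible set at each iteration by a convex subset containing the current point \cite{marks,auslender,scutari}. The individual tolerances keep the nonconvex constraints local, which permits a semi-decentralized implementation. No bound on the number of outer iterations is given in \cite{fabiani}, and one may hope that a better convexification or step size would make it small.

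The closest known bounds concern parametric convex programs, and they support this hope. Exact solution paths may have exponentially many pieces \cite{gartner,mairal}. However, once a duality gap $\theta$ is tolerated, $O(\theta^{-1/2})$ pieces suffice for one parameter \cite{mairal,giesen} and $O(\theta^{-d/2})$ for $d$ parameters \cite{blech}, with matching lower bounds for piecewise constant approximations \cite{giesen,blech}. These results use a single total gap, and their exponent does not depend on the number of constraints. For local Stackelberg equilibria, a lower bound in a different model, where a principal interacts with a learning agent, is given in \cite{anan}.

We show that individual tolerances lead to a different answer, whichever convexification is used. Our contributions are the following:
\begin{itemize}
\item We describe feasible descent methods, including that of \cite{fabiani}, by the polygonal paths they trace in the relaxed feasible set (\S II);
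\item For strongly monotone games with unique shadow prices and bounded prices and sensitivities, fixed $d,m$ and small $\theta$, we prove that the optimal worst-case number of iterations has order $\theta^{-d/2}\min\{N^{d/2},\theta^{-m/2}\}$, unless $\theta^{-\lfloor m/d\rfloor}<N<\theta^{-\lceil m/d\rceil}$. The same order of convex subproblems suffices for an exhaustive global search when the leader's cost is convex (\S III);
\item For one leader variable and sufficiently many scalar followers, we obtain the order $\theta^{-(m+1)/2}$ up to logarithms. With $O(\log N)$ coupling constraints, $N^{1/2-\delta}$ iterations can be necessary at a constant tolerance that depends only on $\delta>0$ (\S IV-A);
\item We show that a pooled tolerance removes the dependence on $N$ and $m$ (\S IV-B).
\end{itemize}

Several ingredients come from elsewhere. Counting line segments is the method used for interior point algorithms in \cite{abgj}, called straight line complexity in \cite{adlnv}. We multiply oscillations by composing sawtooth maps as in \cite{telgarsky}, and our groups of geometrically decreasing size resemble the redundant constraints of \cite{deza}. For $d>1$, the leader's cost is modelled on Nesterov's Chebyshev--Rosenbrock function, whose polygonal descent paths are studied in \cite{jarre}. The new step is to generate the oscillations with the shadow prices of a monotone game, so that they survive the relaxation and use a population of optimal size.

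Our lower bounds hold even for a method that knows the whole game. They do not apply to methods that jump between exact equilibria or eliminate the followers' variables, such as hypergradient descent \cite{grontas}.

\subsection*{Notation}
The operator $\col(\cdot)$ stacks its arguments, $[v]_j$ is the $j$-th entry of $v$, and $\|\cdot\|$ is the Euclidean or spectral norm. When two points are compared, $\Delta$ denotes the difference of a quantity between them. We write $[\bs\omega,\bs\omega']$ for a line segment.

\section{Mathematical setup}
\subsection{The hierarchical game and its relaxation}
The leader chooses $y$ in a nonempty, closed and convex set $\mc Y\subseteq[-1,1]^d$ and has a continuous cost $J_0(y,\bs x)$. Follower $i\in\mc I\coloneqq\{1,\dots,N\}$ chooses $x_i$ subject to $F_ix_i\leq g_i$ and to the $m$ coupling constraints $A\bs x=\sum_iA_ix_i\leq b$, and minimizes
\begin{equation}\label{eq:cost}
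J_i=\tfrac12x_i^\top Q_ix_i+\Big(\tfrac1N\textstyle\sum_{j\neq i}C_{i,j}x_j+C_{i,0}y+q_i\Big)^{\!\top}x_i ,
\end{equation}
with $Q_i$ symmetric. Let $Q$ have diagonal blocks $Q_i$ and off-diagonal blocks $C_{i,j}/N$, and let $C\coloneqq\col(\{C_{i,0}\}_i)$, $q\coloneqq\col(\{q_i\}_i)$. We collect $y$, $\bs x$, the multipliers and the slacks in a vector $\bs\omega$, subject to
\begin{equation}\label{eq:lin}
\begin{gathered}
Q\bs x+Cy+q+A^\top\lambda+\col(\{F_i^\top\lambda_i\}_i)=0,\qquad y\in\mc Y,\\
\lambda\geq0,\quad \mu=b-A\bs x\geq0,\qquad\lambda_i\geq0,\quad \mu_i=g_i-F_ix_i\geq0,\quad\forall i\in\mc I .
\end{gathered}
\end{equation}
The relaxed feasible set of \cite{fabiani}, with equal tolerances, is
\[
\mc R(\theta)\coloneqq\{\bs\omega\mid\eqref{eq:lin}\text{ holds},\ \lambda^\top\mu\leq\theta,\ \lambda_i^\top\mu_i\leq\theta\ \ \forall i\in\mc I\}.
\]
The points of $\mc R(0)$ are the variational generalized Nash equilibria (v-GNE) of the followers, with their multipliers. We call $\lambda$ the shadow price. Iteration counts require a normalization of the data, for which we fix a constant $L\geq3$.

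\begin{standing}\label{sa:1}
We have $Q+Q^\top\succ0$. For each $y\in\mc Y$, the v-GNE $\bs x^*(y)$ exists, its shadow price $\lambda^*(y)$ is unique, and $\lambda^*(y)\in[0,L]^m$. \fin
\end{standing}

Let $\pi\coloneqq\col(y,\lambda)$ and $B_i\coloneqq[C_{i,0}\ A_i^\top]$. We denote by $\hat{\bs x}(\pi)$ the unique Nash equilibrium of the followers when the coupling constraints are replaced by the payments $\lambda^\top A_ix_i$.

\begin{standing}\label{sa:2}
We have $\|C_{i,j}\|\leq L$ for all distinct $i,j\in\mc I$. The maps $\hat x_i(\cdot)$ and $B_i^\top\hat x_i(\cdot)$ are $L$-Lipschitz, and so is the average demand faced by the leader, $\frac1NC^\top\bs x^*(\cdot)$. \fin
\end{standing}

\begin{remark}\label{rem:standard}
Standing Assumption~\ref{sa:2} holds if $Q+Q^\top\succeq2I$, $Q_i\succeq I$ and $\|B_i\|,\|C_{i,j}\|\leq1$. Indeed, strong monotonicity gives $\|\Delta\bs x^*\|\leq\sqrt N\|\Delta y\|$ and $\|\Delta\hat{\bs x}\|\leq\sqrt N\|\Delta\pi\|$. The optimality condition of follower $i$ then gives $\|\Delta\hat x_i\|\leq2\|\Delta\pi\|$. \fin
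\end{remark}

The graph of $\lambda^*$ is the compact set $\{\pi\in\mc Y\times[0,L]^m\mid\lambda\perp b-A\hat{\bs x}(\pi)\geq0\}$. Hence $\lambda^*$, $\bs x^*$ and the reduced cost $\varphi(y)\coloneqq J_0(y,\bs x^*(y))$ are continuous, and \cite[Def.~1]{fabiani} takes the following form.

\begin{definition}
The pair $(y,\bs x^*(y))$ is a local Stackelberg equilibrium ($\ell$-SE) if $y$ is a local minimizer of $\varphi$ on $\mc Y$. \fin
\end{definition}

\subsection{Feasible descent methods}
\begin{definition}\label{def:adm}
A sequence $\bs\omega^0,\dots,\bs\omega^K$ is admissible in a set $\mc W$, and has $K$ steps, if $[\bs\omega^{k-1},\bs\omega^{k}]\subseteq\mc W$ and $J_0(y^k,\bs x^k)\leq J_0(y^0,\bs x^0)$ for $k=1,\dots,K$. \fin
\end{definition}

Let $\mc K(d,m,N,\theta)$ be the least $K$ with the following property: in every game satisfying the standing assumptions, from every $\bs\omega^0\in\mc R(0)$, some sequence admissible in $\mc R(\theta)$ reaches an $\ell$-SE within $K$ steps.

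Algorithm~1 of \cite{fabiani} replaces each constraint $\lambda^\top\mu\leq\theta$ by the convex restriction $\lambda^\top\mu+\frac12\|\lambda-\lambda^k\|^2+\frac12\|\mu-\mu^k\|^2\leq\theta$, and moves towards a point of the resulting set. With a step size that is at most one and satisfies the bound in \cite[Th.~1]{fabiani}, the step stays in that set and does not increase the cost. Its iterates are therefore admissible in $\mc R(\theta)$. So are those of any descent method based on convex inner approximations, also with unequal or varying tolerances bounded by $\theta$.

For fixed $\theta>0$, such methods need not converge to a point of $\mc R(0)$. We therefore prove our lower bounds for a much weaker goal, namely bringing $y$ within distance $1/2$ of the leader's strategy at an $\ell$-SE.

\section{Iteration complexity of sequential convex approximation}
\subsection{An upper bound by convex covering}
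For $\bs\omega,\bs\omega'\in\mc R(0)$, define the nonnegative gaps $G_i\coloneqq\lambda_i^\top\mu_i'+\lambda_i'^\top\mu_i$ and $G_{\rm c}\coloneqq\lambda^\top\mu'+\lambda'^\top\mu$.

\begin{lemma}\label{lem:gap}
(i) We have $G_{\rm c}+\sum_iG_i\leq LN\|\Delta y\|^2$ and $G_i\leq2L^3\|\Delta\pi\|^2$.

(ii) If all gaps between points of a subset of $\mc R(0)$ are at most $2\theta$, then its convex hull lies in $\mc R(\theta)$. \fin
\end{lemma}
\begin{proof}
(i) By complementarity and \eqref{eq:lin}, $G_{\rm c}=-\Delta\lambda^\top\Delta\mu=\Delta\bs x^\top A^\top\Delta\lambda$ and
\[
G_i=\Delta x_i^\top F_i^\top\Delta\lambda_i=-\Delta x_i^\top\Big(Q_i\Delta x_i+\tfrac1N\textstyle\sum_{j\neq i}C_{i,j}\Delta x_j+B_i\Delta\pi\Big)\leq(L^3+L)\|\Delta\pi\|^2 .
\]
The gaps add up to $-\Delta\bs x^\top Q\Delta\bs x-\Delta\bs x^\top C\Delta y\leq LN\|\Delta y\|^2$.

(ii) At a convex combination $\sum_st_s\bs\omega^s$, we have $\lambda_i^\top\mu_i=\sum_{s<s'}t_st_{s'}G_i(\bs\omega^s,\bs\omega^{s'})$, and likewise for $\lambda^\top\mu$. The claim follows from $\sum_{s<s'}t_st_{s'}\leq1/2$.
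\end{proof}

\begin{proposition}\label{prop:upper}
The set $\mc R(0)$ is covered by at most
\[
M\coloneqq\min\Big\{\big\lceil\sqrt{2LdN/\theta}\,\big\rceil^{d},\ \ 2^m\big\lceil\sqrt{L^5(d+m)/\theta}\,\big\rceil^{d+m}\Big\}
\]
convex subsets of $\mc R(\theta)$. Moreover, $\mc K(d,m,N,\theta)\leq M$. \fin
\end{proposition}
\begin{proof}
We cover $\mc Y$ by closed cells in two ways. The first uses cubes of side $\sqrt{2\theta/(LdN)}$. In the second, a cell prescribes a cube of side $\sqrt{\theta/(L^3(d+m))}$ for $(y,\lambda^*(y))$ and, for each coupling constraint, either a zero price or a zero slack, so that $G_{\rm c}=0$ on the cell. The numbers of cells are bounded by the two terms in $M$. In both cases, by Lemma~\ref{lem:gap}, the points of $\mc R(0)$ over a cell have their convex hull in $\mc R(\theta)$.

Take the smaller cover. Given $y^k$, minimize $\varphi$ over the union of the cells that contain $y^k$. If the minimum is below $\varphi(y^k)$, move to a point of $\mc R(0)$ over a minimizer. This step is admissible and attains the minimum of $\varphi$ on some cell. Since $\varphi$ strictly decreases, there are at most $M$ such steps. When no decrease is possible, $y^k$ is a local minimizer, because that union is a neighborhood of $y^k$ in $\mc Y$.
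\end{proof}

This procedure only serves to count iterations, and its steps need not be cheap. If $J_0$ is convex, minimizing it over each of the $M$ convex sets is an exhaustive search. It returns a point of $\mc R(\theta)$ whose cost is at most that of a global Stackelberg equilibrium.

\subsection{A cascade of shadow prices}
Our building block is a follower who reacts to an input price $u$ and an output price $v$. Its demand for the output resource oscillates with $u$, and this will force $v$ to oscillate too.

For an integer $\kappa\geq1$, let $h\coloneqq1/(4\kappa+4)\geq 1/(8\kappa)$. The set $\mc T\coloneqq\{l\in\mathbb Z\mid|2lh|\leq1\}$ has $T\coloneqq4\kappa+5$ elements. A \emph{$\kappa$-follower} chooses $w\in[-h,h]^{\mc T}$ to minimize $\frac12\|w-\xi(u,v)\|^2$, where
\[
\xi_l(u,v)\coloneqq(-1)^l(u-2lh)-hv .
\]
Let $\sat$ be the projection onto $[-h,h]$, and define
\[
U(w)\coloneqq\textstyle\sum_l(-1)^lw_l,\qquad V(w)\coloneqq\sum_lw_l,\qquad\psi(u,v)\coloneqq\sum_l\sat(\xi_l(u,v)).
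\]
Thus $\psi$ is the value of $V$ at the best response, and $|U|\leq Th\leq2$ on the box. If $l,l+1\in\mc T$, we call $(2l+1)h$ a \emph{node} of sign $(-1)^l$. Every closed subinterval of $[-1,1]$ of length $1/2$ contains at least $\kappa+1$ nodes.

\begin{lemma}\label{lem:exact}
For $|u|\leq1$, the function $\psi(u,\cdot)$ is nonincreasing, $\psi(u,\pm1)=\mp h$ and $|\psi(u,0)|\leq h$. If $u$ is a node of sign $\sigma$ and $\bar v\in[0,1]$, then $\sigma\psi(u,\sigma\bar v)=(1-2\bar v)h$. \fin
\end{lemma}
\begin{proof}
Monotonicity is clear. Write $u=2lh+p$ with $l,l+1\in\mc T$ and $p\in[0,2h]$, and let $\sigma=(-1)^l$, $|v|\leq1$. Then $\sat(\xi_s)$ equals $(-1)^sh$ for $s<l$ and $-(-1)^sh$ for $s>l+1$. Since $\mc T$ is symmetric, $\sum_{s<l}(-1)^s=\sum_{s>l}(-1)^s$, so these terms add up to $-\sigma h$. Therefore
\[
\sigma\psi(u,v)=\sat(p-\sigma hv)+\sat(2h-p-\sigma hv)-h .
\]
The claims follow by taking $\sigma v\in\{-1,0,1\}$, and then $p=h$, $\sigma v=\bar v$.
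\end{proof}

Next, we bound the effect of the relaxation. Suppose that $w\in[-h,h]^{\mc T}$ and $\alpha,\beta\geq0$ satisfy
\begin{equation}\label{eq:stat}
w-\xi(u,v)+\alpha-\beta=0 .
\end{equation}
Consider the $2T$ pairs $(\alpha_l,h-w_l)$ and $(\beta_l,h+w_l)$. Let $\gamma$ be the sum of their products, $\gamma'$ their largest product, and $t$ the largest of their minima. We define the \emph{error} of the follower as
\begin{equation}\label{eq:error}
E\coloneqq\min\Big\{2\sqrt\gamma+\frac{\gamma}{h},\quad 2\sqrt{\gamma'}+\frac{2\gamma'(1+\ln T)}{h},\quad Tt\Big\}.
\end{equation}
The last two terms will be used in \S IV-A.

\begin{lemma}\label{lem:noise}
If $u$ is a node of sign $\sigma$, $\bar v\in[0,1/4]$ and $\sigma v\leq\bar v$, then $\sigma V(w)\geq(1-2\bar v)h-E$. \fin
\end{lemma}
\begin{proof}
Let $\bar\xi_l\coloneqq\sigma\xi_l(u,\sigma\bar v)\leq\sigma\xi_l(u,v)$, let $\delta_l$ be the distance of $\bar\xi_l$ from $[-h,h]$, and let $e_l\coloneqq\max\{0,\sat(\bar\xi_l)-\sigma w_l\}$. By Lemma~\ref{lem:exact}, it suffices to prove $\sum_le_l\leq E$.

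If $e_l>0$, then $\sat(\bar\xi_l)>-h$, so $\bar\xi_l=\sat(\bar\xi_l)+\delta_l$. The constraint $\sigma w_l\leq h$ then has slack at least $e_l$. By \eqref{eq:stat}, its multiplier is at least $\sigma(\xi_l-w_l)\geq e_l+\delta_l$. Hence
\[
\textstyle\sum_le_l(e_l+\delta_l)\leq\gamma,\qquad e_l(e_l+\delta_l)\leq\gamma',\qquad e_l\leq t .
\]
We have $|u-2lh|=(2s+1)h$ for an integer $s\in[0,T]$, and each $s$ occurs for at most two indices $l$. For $s=0$, we use $e_l\leq\sqrt{\gamma'}\leq\sqrt\gamma$. For $s\geq1$, we have $\delta_l\geq(2s-\frac14)h\geq sh$. These indices thus contribute at most $\gamma/h$, and also at most $(2\gamma'/h)\sum_{s=1}^T1/s$. This gives the first two bounds in \eqref{eq:error}, and $e_l\leq t$ gives the third.
\end{proof}

We now attach a \emph{chain} of length $r\geq0$ to a leader variable $y_a$. It consists of groups $\mc G_1,\dots,\mc G_r$ of $\kappa$-followers and a last group $\mc G_{r+1}$ of $\kappa_*$-followers, with $h_*\coloneqq1/(4\kappa_*+4)$. The group sizes satisfy $N_{r+1}\geq1$ and $N_j=16N_{j+1}/h^2$. The $r$ coupling constraints of the chain are
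\begin{equation}\label{eq:coupling}
[\mu]_j=-h\textstyle\sum_{i\in\mc G_j}V(x_i)+\sum_{i\in\mc G_{j+1}}U(x_i)\geq0,\qquad j=1,\dots,r .
\end{equation}
The sizes ensure that a group has little influence on its own input price, since
\begin{equation}\label{eq:load}
\big|\textstyle\sum_{i\in\mc G_{j+1}}U(x_i)\big|\leq2N_{j+1}=N_jh^2/8 .
\end{equation}
Set $v_0\coloneqq y_a$, $v_j\coloneqq[\lambda]_j-2$ for $1\leq j\leq r$, and $v_{r+1}\coloneqq0$. The cost of $i\in\mc G_j$ is $\frac12\|x_i-\xi(v_{j-1},v_j)\|^2$ evaluated at $\lambda=0$. Up to terms independent of $x_i$, it has the form \eqref{eq:cost} with $Q_i=I$ and no interaction terms. After adding $A_i^\top\lambda$, the stationarity condition of this follower is exactly \eqref{eq:stat} with $(u,v)=(v_{j-1},v_j)$. The \emph{output} of the chain is the linear function
\[
z_a\coloneqq\frac{2}{3h_*N_{r+1}}\sum_{i\in\mc G_{r+1}}V(x_i).
\]

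A \emph{cascade game} has $\mc Y=[-1,1]^d$ and a separate chain for each $y_a$, with parameters $r_a,\kappa_a$ and a common $\kappa_*$. The leader has the convex cost
\begin{equation}\label{eq:J0}
J_0\coloneqq-y_1+16\textstyle\sum_{a=1}^{d-1}(y_{a+1}-z_a)^2 .
\end{equation}
To reach prescribed values of $N$ and $m$, we may add idle followers, who minimize $\frac12x_i^2$ on $[-1,1]$, and idle coupling constraints $0\leq1$.

\begin{lemma}\label{lem:game}
Every cascade game satisfies Standing Assumptions~\ref{sa:1} and \ref{sa:2} with $L=3$. It has exactly one $\ell$-SE, at which $y_1=1$ and $J_0=-1$. Moreover, $\varphi(0)=0$. \fin
\end{lemma}
\begin{proof}
\emph{Shadow prices.} Since $Q=I$ and $\bs x=0$ is feasible, the v-GNE exists, is unique and has multipliers. Fix any such multipliers and a chain. Each follower in $\mc G_j$ plays $\sat(\xi(v_{j-1},v_j))$. Let $j\leq r$ and assume $|v_{j-1}|\leq1$, which holds for $j=1$. By Lemma~\ref{lem:exact} and \eqref{eq:load}, $v_j\leq-1$ would give $[\mu]_j<0$, while $v_j\geq1$ would give $[\mu]_j>0$ with $[\lambda]_j>0$. By induction, $[\lambda]_j\in(1,3)$ and $[\mu]_j=0$ for all $j\leq r$.

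It follows that $|\psi(v_{j-1},v_j)|\leq h/8$. As $T$ is odd, the followers of $\mc G_j$ have a coordinate strictly inside $(-h,h)$. There, $w_l=\xi_l(v_{j-1},v_j)$ determines $v_j$ from $v_{j-1}$ and $\bs x^*(y)$. Hence the shadow price is unique, and so are the multipliers of the boxes.

\emph{Sensitivities.} Compare the best responses of a follower to two price vectors. We can write $\Delta w_l=\tau_l\Delta\xi_l$ with $\tau_l\in[0,1]$, taking $\tau_l=0$ if $\Delta\xi_l=0$. The functions $\xi_l$ of equal parity differ by multiples of $4h$, so their regions $|\xi_l|<h$ are disjoint, and their coefficients $\tau_l$ sum to at most one. Thus
\[
-B_i^\top\Delta\hat x_i=H_i\Delta\pi,\qquad 0\preceq H_i\coloneqq\textstyle\sum_l\tau_l\nabla\xi_l\nabla\xi_l^\top\preceq2(1+h^2)I\preceq3I,
\]
where gradients are taken in $\pi$. Also $\|\Delta\hat x_i\|^2\leq\Delta\pi^\top H_i\Delta\pi$. Between two v-GNE we have $A\Delta\bs x=0$, so $H\coloneqq\sum_iH_i$ satisfies $H\Delta\pi=\col(-C^\top\Delta\bs x,0)$. Consequently
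\[
\|C^\top\Delta\bs x\|^2\leq3N\Delta\pi^\top H\Delta\pi\leq3N\|\Delta y\|\,\|C^\top\Delta\bs x\| ,
\]
which completes the verification of Standing Assumption~\ref{sa:2}.

\emph{Local equilibria.} At the v-GNE, $z_a$ is a continuous function of $y_a$ alone, and $|z_a|\leq2/3$ by Lemma~\ref{lem:exact}. Suppose that some square in \eqref{eq:J0} is nonzero, and take the last one. Move $y_{a+1}$ slightly towards $z_a$, and adjust the later variables so that the later squares stay zero. This is a small feasible change that lowers $\varphi$. If all squares vanish and $y_1<1$, we can raise $y_1$ in the same way. The only remaining point has cost $-1$ and is the global minimizer.

Finally, the best response to $(u,v)=(0,0)$ has $U=V=0$. So at $y=0$ all $v_j$ and $z_a$ vanish, and $\varphi(0)=0$.
\end{proof}

\subsection{Complexity analysis}
In a cascade game, we call a set $\mc W$ of solutions of \eqref{eq:lin} \emph{accurate} if, at each of its points:
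\begin{itemize}
\item[(a)] $\min\{[\lambda]_j,[\mu]_j\}\leq1$ for each coupling constraint of each chain;
\item[(b)] in each group, the mean of the errors \eqref{eq:error} is at most $h/4$, with $h$ the parameter of that group.
\end{itemize}

\begin{proposition}\label{prop:lower}
Let $\mc W$ be accurate, and let $\bs\omega^0$ be the point of $\mc R(0)$ with $y=0$. Every sequence admissible in $\mc W$ that leads from $\bs\omega^0$ to a point with $y_1\geq1/2$ has at least $\prod_{a=1}^d\kappa_*\kappa_a^{r_a}$ steps. \fin
\end{proposition}
\begin{proof}
Fix a chain, and consider a point of $\mc W$ where $v_{j-1}$ is a node of sign $\sigma$ for the group $\mc G_j$. We claim that
\begin{equation}\label{eq:claim}
\sigma v_j>1/4\quad\text{if }j\leq r,\qquad\qquad\sigma z_a\geq1/2\quad\text{if }j=r+1 .
\end{equation}
The second statement follows from (b) and Lemma~\ref{lem:noise} with $\bar v=0$. For the first, suppose that $\sigma v_j\leq1/4$. By (b) and Lemma~\ref{lem:noise}, the mean of $\sigma V(x_i)$ over $\mc G_j$ is at least $h/4$. Then \eqref{eq:coupling} and \eqref{eq:load} give $-\sigma[\mu]_j\geq N_jh^2/8\geq2$. If $\sigma=1$, this contradicts $\mu\geq0$. If $\sigma=-1$, then $[\mu]_j\geq2$ and $[\lambda]_j\geq7/4$, which contradicts (a).

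Now follow the polygonal path through the sequence. We say that a continuous quantity \emph{crosses} an interval $n$ times if there are $n$ subpaths, with disjoint interiors in time, on each of which it attains both endpoints.

Suppose that $v_{j-1}$ crosses a subinterval of $[-1,1]$ of length $1/2$. For $j\leq r$, each crossing meets $\kappa+1$ consecutive nodes in order, and their signs alternate. By \eqref{eq:claim}, it contains $\kappa$ crossings of $[-\frac14,\frac14]$ by $v_j$. Likewise, each crossing by $v_r$ contains $\kappa_*$ crossings of $[-\frac12,\frac12]$ by $z_a$. Thus chain $a$ multiplies the number of crossings by at least $\kappa_*\kappa_a^{r_a}$.

Since $J_0$ is convex and $\varphi(0)=0$, we have $J_0\leq0$ along the whole path. Hence $|y_{a+1}-z_a|\leq1/4$, and every crossing of $[-\frac12,\frac12]$ by $z_a$ contains a crossing of $[-\frac14,\frac14]$ by $y_{a+1}$. As $y_1$ crosses $[0,\frac12]$, the output $z_d$ crosses $[-\frac12,\frac12]$ at least $\prod_a\kappa_*\kappa_a^{r_a}$ times. The total variation of its projection onto $[-\frac12,\frac12]$ is at least this number. On each segment $z_d$ is affine, so that variation is at most one per step.
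\end{proof}

By Lemma~\ref{lem:game}, $y_1\geq1/2$ is necessary both to come within distance $1/2$ of the $\ell$-SE and to achieve half of the available cost decrease. For $d=1$, the proof does not use the cost condition in Definition~\ref{def:adm}.

\begin{theorem}\label{th:main}
Let $N\geq d\geq1$, $m\geq0$ and $0<\theta\leq1/6400$. Let $m_1,\dots,m_d\in\{\lfloor m/d\rfloor,\lceil m/d\rceil\}$ sum to $m$. Under Standing Assumptions~\ref{sa:1} and \ref{sa:2},
\begin{equation}\label{eq:main}
\frac{\prod_{a=1}^d\min\{N,\theta^{-m_a}\}^{1/2}}{160^{d+m}(2d\theta)^{d/2}}\ \leq\ \mc K(d,m,N,\theta)\ \leq\ c\,\frac{\min\{N^d,\theta^{-m}\}^{1/2}}{\theta^{d/2}},
\end{equation}
where $c$ depends only on $d,m,L$. In particular, unless $\theta^{-\lfloor m/d\rfloor}<N<\theta^{-\lceil m/d\rceil}$,
\[
\mc K(d,m,N,\theta)=\Theta\big(\min\{(N/\theta)^{d/2},\ \theta^{-(d+m)/2}\}\big),
\]
with constants depending only on $d,m,L$. The lower bound already holds for bringing $y$ within distance $1/2$ of the leader's strategy at the unique $\ell$-SE of a cascade game. \fin
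\end{theorem}
\begin{proof}
The upper bound is Proposition~\ref{prop:upper}. For the lower bound, let $\kappa_*\coloneqq\lfloor1/(80\sqrt\theta)\rfloor\geq1/(160\sqrt\theta)$. If $m_a\geq1$, let
\[
\kappa_a\coloneqq\min\Big\{\kappa_*,\ \Big\lfloor\tfrac1{32}\big(\tfrac N{2d}\big)^{1/(2m_a)}\Big\rfloor\Big\}.
\]
If $m_a\geq1$ and $\kappa_a\geq1$, give chain $a$ the length $r_a=m_a$. Otherwise, give it length zero and read $\kappa_a^{r_a}$ as one. Every last group has a single follower.

Since $16/h^2\leq(32\kappa_a)^2$, a chain of positive length has at most $2(32\kappa_a)^{2m_a}\leq N/d$ followers. A chain of length zero has one. We can thus pad the game to $N$ followers and $m$ coupling constraints. In all cases,
\[
\kappa_a^{r_a}\geq160^{-m_a}\min\{N/(2d),\theta^{-m_a}\}^{1/2}.
\]
For $r_a\geq1$, this follows from $\lfloor s\rfloor\geq s/2$ for $s\geq1$. For $r_a=0$, the right-hand side is at most one.

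Every group has $h\geq1/(8\kappa_*)\geq10\sqrt\theta$. On $\mc R(\theta)$, the first term of \eqref{eq:error} then gives $E\leq h/5+h/100<h/4$, and $\lambda^\top\mu\leq1$ gives (a). So $\mc R(\theta)$ is accurate, and Proposition~\ref{prop:lower} proves \eqref{eq:main}. Outside the stated window, the product in \eqref{eq:main} equals $\min\{N^d,\theta^{-m}\}^{1/2}$.
\end{proof}

With one leader variable, the window is empty and the order is $\min\{\sqrt{N/\theta},\theta^{-(m+1)/2}\}$. Whenever the bounds match, descending to a local equilibrium takes, in the worst case and up to a constant factor, as many iterations as the exhaustive search of \S III-A has subproblems.

\begin{remark}
Our local constraints are boxes, as in the case study of \cite{fabiani}, whereas \cite[Standing Assumption~2]{fabiani} asks for $F_i$ of full row rank. That restriction does not remove the lower bound. Give follower $i$ an additional variable $s_i$ with cost $\frac12\|s_i\|^2$, and use the constraints $F_ix_i-\varepsilon s_i\leq g_i$, which have full row rank. Then $s_i=\varepsilon\lambda_i$, and \eqref{eq:lin} changes only to $\mu_i=g_i-F_ix_i+\varepsilon^2\lambda_i$.

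Let $\tilde{\bs x}$ have entries $-h/2$ in each group and $0$ for idle followers. Its slacks $\tilde\mu,\tilde\mu_i$ in the cascade game are positive. Multiplying the stationarity condition by $\bs x-\tilde{\bs x}$ gives, on the modified relaxed set,
\[
(\bs x+Cy+q)^\top(\bs x-\tilde{\bs x})+\lambda^\top\tilde\mu+\textstyle\sum_i\lambda_i^\top\tilde\mu_i\leq(N+1)\theta .
\]
These sets are therefore bounded uniformly in $\varepsilon\in(0,1]$. If shorter admissible sequences existed for arbitrarily small $\varepsilon$, a limit of them would contradict Proposition~\ref{prop:lower}. By the same compactness, the v-GNE converges uniformly in $y$ as $\varepsilon\to0$. Hence $|z_a|\leq1$ at the v-GNE for small $\varepsilon$, and the proof of Lemma~\ref{lem:game} again gives a unique $\ell$-SE, with $y_1=1$. \fin
\end{remark}

\section{Case study: One price and scalar followers}
\subsection{Scalar followers and other relaxations}
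The followers in Theorem~\ref{th:main} have up to $O(\theta^{-1/2})$ variables each. We now take $d=1$ and $J_0=-y$, and let each follower choose a single number in an interval. We also consider the set $\mc R_{\min}(t)$ of solutions of \eqref{eq:lin} in which, for every scalar constraint, the multiplier or the slack is at most $t$. This is the relaxation of \cite{kanzow}, and it contains $\mc R(t^2)$.

\begin{theorem}\label{th:scalar}
There are games with $d=1$, $J_0=-y$, $Q=I$ and scalar followers, satisfying Standing Assumptions~\ref{sa:1} and \ref{sa:2} with $L=3$, in which every polygonal path from the point of $\mc R(0)$ with $y=0$ to a point with $y\geq1/2$ obeys the following bounds.
\begin{itemize}
\item[(i)] Given $m\geq0$, $\theta\leq10^{-5}$ and $N\geq\theta^{-m-1/2}$, there is such a game where a path in $\mc R(\theta)$ needs at least $\big(160^2\,\theta\ln(1/\theta)\big)^{-(m+1)/2}$ segments.
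\item[(ii)] Given $\delta\in(0,1/2)$, there is $t>0$ such that, for all large $N$, there is such a game with $m\leq\ln N$ where a path in $\mc R_{\min}(t)$ needs at least $N^{1/2-\delta}$ segments. \fin
\end{itemize}
\end{theorem}
\begin{proof}
Take one chain of length $m$ with $\kappa_*=\kappa$ and $N_{m+1}=1$, and make each coordinate a separate follower. This gives at most $2T(32\kappa)^{2m}\leq18\kappa(32\kappa)^{2m}$ followers. The system \eqref{eq:lin} and the set $\mc R(0)$ are unchanged, and each new follower has $\|B_i\|^2\leq2$. Hence the standing assumptions still hold. Proposition~\ref{prop:lower}, with errors computed on the original blocks, gives $\kappa^{m+1}$ segments in any accurate set.

(i) Let $\vartheta\coloneqq\theta\ln(1/\theta)\leq1/6400$ and $\kappa\coloneqq\lfloor1/(80\sqrt\vartheta)\rfloor\geq1/(160\sqrt\vartheta)$. Since $80\kappa\leq\theta^{-1/2}$, there are at most $\theta^{-m-1/2}$ followers, and $1+\ln T\leq\ln(1/\theta)$. As $h\geq10\sqrt\vartheta$, the second term of \eqref{eq:error} gives $E\leq h/5+h/50<h/4$. So $\mc R(\theta)$ is accurate.

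(ii) Fix $\kappa$ with $\kappa\geq(32\kappa)^{1-\delta}$, and let $t\coloneqq h/(4T)$. By the third term of \eqref{eq:error}, $\mc R_{\min}(t)$ is accurate. Let $m$ be the largest integer with $18\kappa(32\kappa)^{2m}\leq N$. Then $m\leq\ln N$ and $\kappa^{m+1}\geq(N/(18\kappa))^{(1-\delta)/2}$, which exceeds $N^{1/2-\delta}$ for large $N$.
\end{proof}

By Proposition~\ref{prop:upper}, the exponent $(m+1)/2$ in (i) is optimal. So is the exponent $1/2$ in (ii), since $\lceil\sqrt{2LN}/t\rceil$ steps suffice in $\mc R(t^2)$ for every $m$.

\subsection{The trade-off between individual and pooled tolerances}
By weak duality, $\lambda_i^\top\mu_i\leq\theta$ guarantees that follower $i$ is within $\theta$ of its optimal cost at the current prices. If such a guarantee is needed only on average, we may use the pooled relaxation
\[
\mc R_{\rm p}(\theta)\coloneqq\big\{\bs\omega\mid\eqref{eq:lin}\text{ holds},\ \Gamma(\bs\omega)\coloneqq\lambda^\top\mu+\textstyle\sum_i\lambda_i^\top\mu_i\leq(N+1)\theta\big\}.
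\]
This amounts to treating the tolerances as local variables, linked by one more linear constraint. Let $\mc K_{\rm p}$ be defined as $\mc K$, with $\mc R_{\rm p}(\theta)$ in place of $\mc R(\theta)$. We then recover the exponent known for a total duality gap \cite{giesen,blech}.

\begin{proposition}
Under Standing Assumptions~\ref{sa:1} and \ref{sa:2}, for $N\geq d$, any $m\geq0$ and $0<\theta\leq1/(160^2d)$,
\[
(320\sqrt{d\theta})^{-d}\leq\mc K_{\rm p}(d,m,N,\theta)\leq\big\lceil\sqrt{2Ld/\theta}\,\big\rceil^d .
\]
\fin
\end{proposition}
\begin{proof}
On a cube of side $\sqrt{2\theta/(Ld)}$ in $y$, the sum of the gaps is at most $2N\theta$ by Lemma~\ref{lem:gap}(i). The proofs of Lemma~\ref{lem:gap}(ii) and Proposition~\ref{prop:upper} then give the upper bound.

For the lower bound, take $d$ chains of length zero, each with $\lfloor N/d\rfloor$ followers, and let $\kappa_*\coloneqq\lfloor1/(160\sqrt{d\theta})\rfloor$. On $\mc R_{\rm p}(\theta)$, the mean of $\gamma$ in each group is at most $4d\theta\leq h_*^2/100$. The first term of \eqref{eq:error} is concave in $\gamma$, so $\mc R_{\rm p}(\theta)$ is accurate. Proposition~\ref{prop:lower} gives $\kappa_*^d$ steps.
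\end{proof}

\begin{remark}
If $Q+Q^\top\succeq2I$ and $\|C\|^2\leq N$, the pooled relaxation has an explicit convexification, in the spirit of difference-of-convex methods for bilevel programs \cite{ye}. Under \eqref{eq:lin},
\[
\Gamma=\bs x^\top(Q\bs x+Cy+q)+b^\top\lambda+\textstyle\sum_ig_i^\top\lambda_i .
\]
Since $\bs x^\top Q\bs x+\bs x^\top Cy+\frac N4\|y\|^2\geq0$, the restriction $\Gamma+\frac N4\|y-y^k\|^2\leq(N+1)\theta$ is convex. It admits the current iterate and every point of $\mc R(0)$ with $\|y-y^k\|\leq2\sqrt\theta$. In the games of Theorem~\ref{th:scalar}(i), repeatedly minimizing $J_0$ over this set therefore reaches $y=1$ within $\lceil1/(2\sqrt\theta)\rceil$ iterations. With individual tolerances, the same games require $\theta^{-(m+1)/2}$ iterations, up to constants and logarithms. \fin
\end{remark}

\section{Conclusion}
When each follower has its own complementarity tolerance, no choice of inner convexification or step size avoids a worst-case iteration count that grows with the population. For strongly monotone games with unique shadow prices and bounded prices and sensitivities, and for fixed $d$ and $m$, this growth stops only at the order $\theta^{-(d+m)/2}$. Pooling the tolerances restores the order $\theta^{-d/2}$, at the price of an equilibrium guarantee that holds only on average. When $d$ does not divide $m$, the exact order for $\theta^{-\lfloor m/d\rfloor}<N<\theta^{-\lceil m/d\rceil}$ remains open.

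\end{document}
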